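# Approximate Spectral Clustering Can Be Consistent When Exact Spectral Clustering Is Not

Claude

*Autonomous unpublished manuscript*

Technical Report, January 2027

## Abstract

The KASP algorithm of Yan, Huang and Jordan replaces $n$ data points by $k$ centroids before running spectral clustering. Existing analyses treat this reduction as a source of error. We show that it can be what makes the method work, and we determine how much reduction is required. For densities on $\mathbb R^d$, $d\ge2$, with exponential tails, and any fixed Gaussian bandwidth, there is a threshold at
$$k_*=\left(\frac{n}{(\log\log n)^2}\right)^{d/(d+2)}.$$
If $k\to\infty$, $k\le ck_*$ and the population has a sufficiently pronounced cluster structure, KASP is consistent. If $k\ge Ck_*$, KASP with optimal centroids puts all but $o(n)$ points into one cluster, as does the exact algorithm. Both statements hold with or without weights on the centroids. On a well-separated mixture of two Laplace distributions, accuracy falls from nearly one to one half as $k$ crosses the threshold.

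## 1 Introduction

A common way to scale up spectral clustering is to cluster a small set of representatives and let each data point inherit the label of its representative. In the KASP algorithm of Yan, Huang and Jordan [15], the representatives are $k$-means centroids. The theory in [15] measures success by agreement with the exact algorithm, so from its standpoint more centroids are always better.

The experiments in [15] contain an exception. On several data sets, accuracy against the true labels was higher after reduction. The authors suggest in a parenthesis that pre-grouping acts as a regularizer. This raises a question that a perturbation bound cannot address. Can KASP be consistent when the algorithm it approximates is not, and if so, how many centroids are too many?

We answer both parts for densities with exponential tails. The mechanism is as follows. A good $k$-means solution sets a *price* $\tau\asymp nk^{-1-2/d}$: it places a center wherever that saves more than $\tau$ in squared error, and nowhere else. The most isolated sample points lie at distance of order $\log\log n$ from the rest, and each produces an eigenvalue near zero. If $\tau\ll(\log\log n)^2$, these points get their own centers and capture the second eigenvector. If $\tau\gg(\log\log n)^2$, they are absorbed.

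Each direction needs more than this heuristic. For consistency, absorbing single outliers is not enough. The codebook still extends arbitrarily far into the tails, and we must show that no group of its centers forms a spurious cluster. For inconsistency, localization of the eigenvector is not enough. Labels are read from signs, and an eigenvector that is tiny on the bulk of the data could still have the correct signs there.

Section 2 defines the algorithms and Section 3 discusses earlier work. Section 4 states the results. Section 5 develops three tools, and Section 6 applies them on the two sides of the threshold. We conclude in Section 7. Some proofs are deferred to the Appendix.

## 2 Spectral clustering

Fix $d\ge2$ and $\sigma>0$, and let $K(x,y)=\exp(-|x-y|^2/2\sigma^2)$. For a finite measure $\mu$ on $\mathbb R^d$, define the degree $D_\mu(x)=\int K(x,y)\,d\mu(y)$, the measure $dm_\mu=D_\mu\,d\mu$, and
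$$\mathcal E_\mu(\psi)=\frac12\iint K(x,y)\,(\psi(x)-\psi(y))^2\,d\mu(x)\,d\mu(y),$$
$$\lambda(\mu)=\inf\Big\{\mathcal E_\mu(\psi):\ \int\psi\,dm_\mu=0,\ \int\psi^2\,dm_\mu=1\Big\}.$$
Rescaling $\mu$ does not change $\lambda(\mu)$. A minimizer $\varphi$ is called a *second eigenfunction*. It satisfies
$$\int K(x,y)\,(\varphi(x)-\varphi(y))\,d\mu(y)=\lambda(\mu)D_\mu(x)\varphi(x)\quad\mu\text{-a.e.}\tag{1}$$
For finitely supported $\mu$, $\lambda(\mu)$ is the second eigenvalue of the normalized graph Laplacian, and $\varphi$ has the signs of a second eigenvector. As in [15], self-affinities equal one.

A *codebook* is a set $Y$ of $k$ centers. Its cost on data $x_1,\dots,x_n$ is $W(Y)=\sum_i\operatorname{dist}(x_i,Y)^2$. It is *optimal* if it minimizes $W$, and *stable* if
$$W\big((Y\setminus\{y\})\cup\{x_i\}\big)\ge(1-k^{-3})\,W(Y)\quad\text{for all }y\in Y\text{ and all }i.$$
Optimal codebooks are stable. Single-swap local search [8] reaches a stable codebook after $O(k^3\log(W_{\rm start}/W_{\rm opt}))$ swaps.

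> **Algorithm 1** (KASP [15], two clusters)
>
> 1. Compute a codebook $Y$. Let $Qx_i$ be the center nearest to $x_i$, and let $r_y=\#\{i:Qx_i=y\}$.
> 2. Put $\nu=\sum_yr_y\delta_y$ (*weighted*) or $\nu=\sum_y\delta_y$ (*unweighted*). Find a second eigenfunction $\varphi_n$ of $\nu$.
> 3. Label $x_i$ according to whether $\varphi_n(Qx_i)>0$.

The weighted version is the one analyzed in [15], and the unweighted version is the one run there. For $k=n$ both are exact spectral clustering.

We say that KASP is *consistent for $\mu$* if $\lambda(\nu)\to\lambda(\mu)$ and
$$\inf_\varphi\frac1n\#\{i:\operatorname{sign}\varphi_n(Qx_i)\ne\operatorname{sign}\varphi(x_i)\}\to0$$
in probability. The infimum is over the continuous second eigenfunctions of $\mu$.

## 3 Related work

Analyses of quantized Laplacians compare them with the Laplacian of the full sample, assuming that all degrees are at least a constant times $n$ [15, 12]; see [11] for a survey. The classical consistency theorems concern bounded domains [13, 4]. Recently, [16] gave error bounds for generalized Gaussian mixtures with a bandwidth tied to the separation. We know of no earlier result in which quantization restores consistency, or which limits $k$ from above for statistical reasons.

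It is known that exponential tails produce isolated sample points, while Gaussian tails do not [1]. Zhang and Rohe [17] explain how small dangling sets capture Laplacian eigenvectors in sparse graphs, and how adding a constant to the affinities helps. That the exact second eigenvalue collapses in our setting is therefore to be expected. Our contributions are the cure by $k$-means alone, its threshold, and the behavior of the signs.

Comparing the gain from inserting a center with the loss from deleting one is a technique of Graf, Luschgy and Pagès [6]. Pagès and Sagna [9] and Junglen [7] locate the outermost centers of optimal *population* quantizers. We need bounds for *empirical* quantizers, up to the value of $k$ at which single observations start to matter. For fixed $k$, the effect of extreme observations on $k$-means is studied in [2].

We borrow three further ideas. The extension and compactness argument for eigenvectors follows [13]. Excluding escape to infinity by an energy bound outside a ball goes back to Persson [10]. Lemma 10 is in the spirit of Wegner's estimate [14].

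## 4 The threshold

Let $x_1,\dots,x_n$ be i.i.d. from $P$, with density $f=e^{-V}$. Write $\hat x=x/|x|$. We assume throughout that, for some $0<a\le b$ and $R_0\ge1$,
$$V\text{ is }b\text{-Lipschitz},\qquad V(x)-V(x-t\hat x)\ge at\quad\text{for }0\le t\le|x|-R_0.\tag{2}$$

This class contains every finite mixture of log-concave densities with Lipschitz logarithms, such as Laplace, logistic and hyperbolic densities. Moreover, $a$ and $b$ can be chosen independently of the locations of the components. Indeed, a convex potential satisfies $V(x)\ge2a|x|-\text{const}$ for some $a>0$. For any translate, the radial derivative is at least $(V(x)-V(0))/|x|$, which exceeds $a$ for large $|x|$. Both conditions in (2) pass to mixtures.

| Symbol | Meaning |
|---|---|
| $\theta,\ \ell,\ L$ | $d/(d+2)$, $\ \log\log n$, $\ (\log n)^2$ |
| $k_*$ | $(n/\ell^2)^\theta$ |
| $P^\flat$ | Distribution with density proportional to $f^\theta$ |
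| $c,\ C$ | Positive constants depending only on $d,a,b,\sigma$ |
| $c_f,\ C_f$ | Positive constants that may also depend on $f$ |
| $N(I)$ | Number of data points in $I$ |

Table 1: Notation. Constants may change between occurrences, and $n$ is always large.

**Theorem 1.** *There are $g_0=g_0(d,a,b,\sigma)>0$ and $c_f>0$ such that the following hold whenever $k\to\infty$ and $k\le c_fk_*$.*

*(a) If $\lambda(P)<g_0$, weighted KASP with any stable codebook is consistent for $P$.*

*(b) If $\lambda(P^\flat)<g_0$, unweighted KASP with an optimal codebook is consistent for $P^\flat$.*

The target in (b) is the classical point density of optimal quantizers [5].

**Theorem 2.** *There is $C_f$ such that the following holds whenever $C_fk_*\le k\le n$. For weighted or unweighted KASP with an optimal codebook, both $\lambda(\nu)$ and the fraction of data points in the smaller output cluster tend to zero in probability.*

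Since $g_0$ does not depend on the locations of mixture components, Theorem 1 applies once they are far enough apart. As in [15], *accuracy* means agreement with the true labels under the best matching.

**Corollary 3.** *Let $f_1,f_2$ be log-concave densities with Lipschitz logarithms, and let $\varepsilon>0$. Let $f=\frac12f_1+\frac12f_2(\cdot-v)$, where $v$ is fixed and $|v|$ is sufficiently large. For either version of KASP with an optimal codebook:*

- *if $k\to\infty$ and $k\le c_fk_*$, the accuracy exceeds $1-\varepsilon$ with probability tending to one;*
- *if $C_fk_*\le k\le n$, the accuracy tends to $1/2$ in probability.*

**Remarks.** i) The critical reduction ratio $n/k_*$ is $n^{2/(d+2)}(\log\log n)^{2d/(d+2)}$. ii) Below the threshold in Corollary 3, KASP disagrees with the exact algorithm on about half the data, and it is the exact algorithm that is wrong. iii) Having fewer points is not what helps. By Theorem 2, the exact algorithm also splits a uniform subsample of any growing size trivially.

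## 5 Samples, prices and a tail inequality

### 5.1 The sample

Put $\Omega_u=\{V\le u\}$ and $H_u=(V-u)_+$. For large $u$, moving along rays and using (2) gives the following facts.

- **(G1)** $\Omega_u$ is star-shaped about $0$, with $B(0,u/2b)\subset\Omega_u\subset B(0,2u/a)$. Also $H_u/b\le\operatorname{dist}(\cdot,\Omega_u)\le H_u/a$.
- **(G2)** Every point of $\Omega_u$ is within $b/a$ of the center of a unit ball contained in $\Omega_u$.
- **(G3)** $cu^{d-1}e^{-u}\le P(V>u)\le Cu^{d-1}e^{-u}$.

For (G2), an inward step of length $b/a$ lowers $V$ by at least $b$. For (G3), use polar coordinates. The next lemma is proved in the Appendix.

**Lemma 4.** *Fix $c_1\ge1$ and put $\xi_u=c_1+H_u/a$. The following hold with probability tending to one.*

*(S1) $V(x_i)\le\log n+d\ell$ for all $i$, and $\sum_i(1+|x_i|)^4\le C_fn$.*

*(S2) Every dyadic cube $I$ of side $t\le1$ that meets $B(0,L)$ satisfies*
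$$|N(I)-nP(I)|\le\tfrac12nP(I)+C_0\big(\ell+\log(1/t)\big),\qquad C_0=C_0(d).$$

*(S3) The quadratic Wasserstein distance between $P$ and the empirical measure is $o(k_*^{-1/d})$.*

*(S4) For all $y\in\mathbb R^d$ and $0\le u\le\log n$, with constants that also depend on $c_1$,*
$$S_u(y):=\sum_{i:\,|x_i-y|\le\xi_u(x_i)}\xi_u(x_i)^2\ \le\ Cnf(y)+Cne^{-u-cH_u(y)}+C\ell(\ell+\log n-u).$$

From now on we work on this event. All data points lie in $B(0,C\log n)$. Call a cube as in (S2) *full* if $nP(I)\ge4C_0(\ell+\log(1/t))$. A full cube satisfies $nP(I)/4\le N(I)\le2nP(I)$.

### 5.2 The price of a center

Define
$$\tau=\max_i\,[W(Y)-W(Y\cup\{x_i\})],\qquad\operatorname{loss}(y)=W(Y\setminus\{y\})-W(Y).$$

**Lemma 5.** *Let $Y$ be stable and $k$ sufficiently large.*

*(a) $|x_i-Qx_i|^2\le\tau$ for all $i$. A full cube $I$ of side $t$ satisfies $\operatorname{dist}(I,Y)^2\le dt^2+4\tau/(nP(I))$.*

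*(b) If $k\le n^\theta$, then $c_fnk^{-1/\theta}\le\tau\le C_fn/k$, and $\operatorname{loss}(y)\ge\tau/2$ for all $y\in Y$.*

*(c) If $Y$ is optimal, then $\tau\le C_fnk^{-1/\theta}$. In addition, any set $J$ of at least two centers in a ball of radius $s$ satisfies*
$$|J|\,\tau^\theta\le(4s)^{2\theta}\Big(\sum_{y\in J}r_y\Big)^\theta.$$

*Proof.* (a) Inserting $x_i$ saves at least $|x_i-Qx_i|^2$. Inserting a data point of $I$ saves at least $N(I)(\operatorname{dist}(I,Y)^2-dt^2)$.

(b) Divide $[0,1]^d$ into dyadic cubes of side $t$, with $t^{-d}$ of the order of a large constant times $k$. These cubes are full, since $nP(I)\ge c_fn^{1-\theta}$. By counting, one of them is farther than $2\sqrt d\,t$ from $Y$. Part (a) gives $\tau\ge c_fnt^{d+2}$, which is the lower bound.

Deleting a center cannot decrease the gain from an insertion. Stability therefore gives $\operatorname{loss}(y)\ge\tau-k^{-3}W(Y)$. It also gives $W(Y)\le2\min_iW(\{x_i\})\le C_fn$. Since $1/\theta\le2$, we get $\operatorname{loss}(y)\ge\tau/2$ for large $k$.

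Let $y_0$ be the center nearest to the origin. Then $n|y_0|^2\le2\sum_i|x_i|^2+2W(Y)\le C_fn$. Reassigning the points of a deleted center to $y_0$ shows that
$$(k-1)\tau/2\le\sum_{y\ne y_0}\operatorname{loss}(y)\le\sum_i|x_i-y_0|^2\le C_fn.$$

(c) Let $e_y$ be the distance from $y$ to the nearest other center. Optimality gives $\tau\le\operatorname{loss}(y)$. Since $y$ is the mean of its cell, $\operatorname{loss}(y)\le r_ye_y^2$. Hence $\tau^\theta\le r_y^\theta(e_y^d)^{1-\theta}$.

The balls $B(y,e_y/2)$ have disjoint interiors, so $\sum_Je_y^d\le(4s)^d$. Hölder's inequality gives the bound on $|J|$. It also gives
$$(k-1)\tau^\theta\le\Big(\sum_yr_y(1+|y|)^4\Big)^\theta\Big(\sum_{y\ne y_0}\frac{e_y^d}{(1+|y|)^{2d}}\Big)^{1-\theta}.$$
The first sum is at most $C_fn$, by Jensen's inequality and (S1). Since $e_y\le2|y|$ for $y\ne y_0$, the second is at most $C\int(1+|x|)^{-2d}dx$. □

### 5.3 A Hardy inequality

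Let $\operatorname{rms}_U\psi$ denote the root mean square of $\psi$ under $\nu$ conditioned on $U$. Minkowski's inequality gives
$$|\operatorname{rms}_U\psi-\operatorname{rms}_{U'}\psi|^2\le\frac1{\nu(U)\nu(U')}\iint_{U\times U'}(\psi(y)-\psi(y'))^2\,d\nu\,d\nu.\tag{3}$$
If all distances between $U$ and $U'$ are at most $\Delta$, the double integral is at most $2e^{\Delta^2/2\sigma^2}\mathcal E_\nu(\psi)$.

A *profile* is a positive multiple of $f$ or $f^\theta$, or the minimum of two such functions. The logarithm of a profile $w$ is $b$-Lipschitz. Since $\theta\ge1/2$, we have $w(z-\hat z)\ge e^{a/2}w(z)$ for $|z|\ge R_0+1$. Write $\mathcal E^{>R}_\nu$ for the energy restricted to pairs of points that both lie outside $B(0,R)$.

**Lemma 6.** *Let $w$ be a profile, let $\Omega$ be compact and star-shaped about $0$, and let $A,s\ge1$. Suppose that $w(z)/A\le\nu(B(z,s))\le Aw(z)$ on $\Omega$. Put $F(z)=w(z)\operatorname{rms}_{B(z,s)}\psi$. There is $R_1=R_1(d,a,R_0)$ such that, for $R\ge R_1$,*
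$$\int_{\Omega\cap\{|z|>R\}}F^2\le CA^2s^de^{(2s+1)^2/2\sigma^2}\,\mathcal E_\nu^{>R-s-1}(\psi)+C\int_{\Omega\cap\{R-1<|z|\le R\}}F^2.$$

*Proof.* Let $Tz=z-\hat z$. For $z\in\Omega$ with $|z|>R$, inequality (3) gives $F(z)\le e^{-a/2}F(Tz)+E(z)$, where
$$E(z)^2=A^2\iint_{B(z,s)\times B(Tz,s)}(\psi(y)-\psi(y'))^2\,d\nu\,d\nu.$$
The map $T$ sends this region injectively into $\Omega\cap\{|z|>R-1\}$, with Jacobian at least $(1-1/R)^{d-1}$. Choose $R_1\ge R_0+1$ so that the Jacobian is at least $e^{-a/2}$. Taking $L^2$ norms within $\Omega$ yields
$$(1-e^{-a/4})\|F\|_{|z|>R}\le\|F\|_{R-1<|z|\le R}+\|E\|_{|z|>R}.$$
A pair $(y,y')$ contributes to $E(z)$ only if $z\in B(y,s)$, $|y-y'|\le2s+1$ and $|y|,|y'|>R-s-1$. Fubini's theorem finishes the proof. □

## 6 Analysis of KASP

### 6.1 Below the threshold

Let $k\to\infty$ and $k\le c_fk_*$. By Lemma 5(b), a suitable $c_f$ ensures $\tau\ge M\ell^2$, where $M=M(d,a,b,\sigma)\ge1$ is chosen below. The same lemma gives $u:=\log(n/\tau)\to\infty$.

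Put $\Omega=\Omega_u=\{nf\ge\tau\}$. Let $w=nf$ in the weighted case and $w=(nf/\tau)^\theta$ in the unweighted case. The next lemma says that the codebook resembles $w$ restricted to $\Omega$, up to and including its outer edge.

**Lemma 7.** *For the codebooks in Theorem 1, there is $s=s(d,a,b,\sigma)\ge1$ such that:*

*(i) for every $y\in Y$, the set $B(y,s)\cap\Omega$ contains a unit ball;*

*(ii) $\nu(B(z,1))\le Cw(z)$ for all $z$;*

*(iii) $\nu(B(z,s))\ge cw(z)$ for all $z\in\Omega$.*

*Proof.* A dyadic unit cube meeting $\Omega$ has $nP(I)\ge c\tau$, so it is full. By Lemma 5(a), every $x\in\Omega$ has a center within a constant distance $C_1$, which does not depend on $M$. Applying this also at a point of $\Omega$ at distance $2C_1+1$ from $x$, we find two distinct centers within $3C_1+1$ of $x$.

Take $c_1=3C_1+3$ in Lemma 4. By (G1), every $x\in\mathbb R^d$ has two centers within $\xi_u(x)-2$. Therefore, for each center $y$,
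$$\operatorname{loss}(y)\le S_u(y),\qquad\sum_{y'\in Y\cap B(y,2)}r_{y'}\le S_u(y).\tag{4}$$
Choose $M$ so that the last term in (S4), which equals $C\ell(\ell+\log\tau)$, is at most $\tau/4$. For a center $y\notin\Omega$ we have $nf(y)=\tau e^{-H_u(y)}$, and hence
$$\tau/2\le\operatorname{loss}(y)\le C\tau e^{-cH_u(y)}+\tau/4.$$
Thus $H_u(y)\le C$ for every center. With (G1) and (G2), this proves (i).

It also shows that $\tau\le Cnf(y)$, and so $S_u(y)\le Cnf(y)$, at every center. Now (4) gives (ii) in the weighted case. In the unweighted case apply Lemma 5(c), noting that $w(z)\ge c$ if $B(z,1)$ contains a center.

For (iii), the dyadic unit cube containing $z$ holds at least $cnf(z)$ points, each within $C$ of its center. This settles the weighted case. In the unweighted case, subdivide that cube using the largest dyadic side $t\le(\tau/nf(z))^{1/(d+2)}$. Each subcube has $nP(I)\ge c\tau/t^2$, so it is full and lies within $Ct$ of $Y$. One center is that close to at most $C$ subcubes. Hence at least $ct^{-d}\ge cw(z)$ centers lie within $C$ of $z$. □

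*Proof of Theorem 1.* **Step 1: the tails carry no low energy.** Lemma 7 gives $cw\le D_\nu\le Cw$ on $Y$. Thus, for $z\in\Omega$, the quantity $F(z)^2$ of Lemma 6 is comparable to $\int_{B(z,s)}\psi^2dm_\nu$. By Lemma 6 and Lemma 7(i), there is $g_0=g_0(d,a,b,\sigma)\in(0,1/2]$ such that
$$g_0\int_{|y|>R+2s}\psi^2\,dm_\nu\le\mathcal E_\nu^{>R-2s}(\psi)+\int_{R-2s\le|y|\le R+2s}\psi^2\,dm_\nu\tag{5}$$
for all $\psi$ and all $R>\max(R_1,2s)$.

Normalize $\nu$ to a probability measure $\nu_n$, and normalize $\varphi_n$ accordingly. Inequality (5) is unchanged. Lemma 7(ii) gives $\nu(\mathbb R^d)\le C_fw(0)$, so
$$D_{\nu_n}(y)\ge c_fe^{-b|y|}\quad\text{on }Y.\tag{6}$$

Let $\mu=P$ in case (a) and $\mu=P^\flat$ in case (b). It suffices to show that every sequence of samples satisfying Lemma 4, with $n\to\infty$ and any admissible codebooks and eigenfunctions, has a subsequence along which the conclusions hold.

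**Step 2: $\nu_n\to\mu$ weakly.** In case (a), Lemma 5(a) and $\tau/n\to0$ show that $\operatorname{dist}(\cdot,Y)\to0$ locally uniformly. With (S3), this gives the claim.

In case (b) we use two results on densities with a finite moment of order greater than two [5, Theorems 6.2 and 7.5]. First, the least root mean square error of a $k$-point quantizer of $P$ is asymptotic to a positive constant times $k^{-1/d}$. Second, if a sequence of codebooks attains this error up to a factor $1+o(1)$, then their uniform measures converge weakly to $P^\flat$. The root mean square error of a codebook is 1-Lipschitz in the underlying distribution, for the quadratic Wasserstein distance. By (S3), the empirically optimal codebooks form such a sequence.

In both cases, testing with bounded continuous functions, which are dense in $L^2(m_\mu)$, gives
$$\limsup\lambda(\nu_n)\le\lambda(\mu)<g_0.\tag{7}$$

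**Step 3: compactness.** Using (1), extend $\varphi_n$ to $\mathbb R^d$ by
$$\varphi_n(x)=\frac{\int K(x,y)\varphi_n(y)\,d\nu_n(y)}{(1-\lambda(\nu_n))D_{\nu_n}(x)}.$$
By Cauchy–Schwarz, the numerator and its gradient are at most $(\int(K+|\nabla_xK|)^2D_{\nu_n}^{-1}\,d\nu_n)^{1/2}$. By (6), this is bounded for $x$ in compact sets. On such sets the denominator is bounded below and has bounded gradient. So along a subsequence, $\varphi_n\to\varphi$ locally uniformly.

Let $\gamma=\int\varphi^2dm_\mu\le1$. The measures $m_{\nu_n}$ are tight, so Cauchy–Schwarz gives $\int\varphi\,dm_\mu=0$. Apply (5) to $\varphi_n$, and add to both sides the energy of the pairs inside $B(0,R-2s)$. Let $n\to\infty$ and then $R\to\infty$. The annulus term vanishes, and
$$\liminf\lambda(\nu_n)\ge\mathcal E_\mu(\varphi)+g_0(1-\gamma)\ge\lambda(\mu)\gamma+g_0(1-\gamma).$$
By (7), $\gamma=1$, $\lambda(\nu_n)\to\lambda(\mu)$, and $\varphi$ is a second eigenfunction of $\mu$.

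**Step 4: labels.** By (1), $\varphi$ is a ratio of Gaussian convolutions. It is therefore real analytic, and its zero set is Lebesgue null. For fixed $R$ and $\varepsilon$, eventually every data point in the open set $\{|x|<R,\ |\varphi|>\varepsilon\}$ receives the sign of $\varphi$, because $\operatorname{dist}(\cdot,Y)\to0$ locally uniformly. These sets have $P$-measure arbitrarily close to one, and the empirical measure converges weakly to $P$. □

### 6.2 Above the threshold

In this subsection $u=\log(n/\ell^2)$, $\Omega=\Omega_u=\{nf\ge\ell^2\}$ and $h=\operatorname{dist}(\cdot,\Omega)$. By (G1),
$$nf\le\ell^2e^{-ah}\quad\text{outside }\Omega.\tag{8}$$
We write $\Pi$ for any factor bounded by a fixed power of $\log n$, that is, by $e^{O(\ell)}$. Such factors are negligible against $e^{-c\ell^2}$.

Positive level sets of $h$ are null, so we can define $h_1$ by $nP(h\ge h_1)=\ell$. By (G1) and (G3),
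$$(d-1)\ell/b\le h_1\le d\ell/a.$$
Put $\zeta=a^2/4b^2\le1/4$ and $h_0=(1-\zeta)h_1$. Call a data point *remote* if $h\ge h_0$ there.

**Lemma 8.** *With probability tending to one:*

*(i) no remote point has, within distance $\ell^2$, another data point with $h\ge h_1/2$;*

*(ii) some remote point $x_*$ has no other data point within $(1-\zeta/4)h_1$.*

*Proof.* Let $t=b\zeta h_1/a$. We claim that $h(x)\ge h_0$ implies $h(x+t\hat x)\ge h_1$. Otherwise some $z\in\Omega$ is at distance less than $h_1$ from $x+t\hat x$. Put $z'=z-t\hat z$. By (2), $B(z',\zeta h_1)\subset\Omega$. Radial shrinking by $t$ is 1-Lipschitz, so $|z'-x|<h_1$. Then $h(x)<h_0$, a contradiction.

The outward shift is injective, expands volume, and lowers $f$ by a factor of at most $e^{bt}$. Hence $nP(h\ge h_0)\le e^{bt}\ell=\ell e^{ah_1/4}$. By (8), the expected number of pairs violating (i) is at most
$$\ell e^{ah_1/4}\cdot C\ell^{2d+2}e^{-ah_1/2}\to0.$$

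With probability at least $1-e^{-\ell}$, some data point has $h\ge h_1$. Any point within $(1-\zeta/4)h_1$ of it has $h\ge\zeta h_1/4$. The expected number of such pairs of data points is at most $C\ell^{d+3}e^{-a\zeta h_1/4}\to0$. This proves (ii). □

Let $Y$ be optimal and put $s=\zeta h_1/16$. By Lemma 5(c), we can choose $C_f$ in Theorem 2 so that $\sqrt\tau\le\min(s/2,\ell)$. Every data point is then within $s/2$ of its center.

By Lemma 8(i), a remote point is at least $h_1/4$ from all other data. It is therefore alone in its cell, and is itself a center of mass one. All other centers are at least $h_1/5$ away from it.

Let $w=nf$ in the weighted case or if $\tau=0$. Otherwise let $w=\min\{nf,(nf/\tau)^\theta\}$. Then $w\ge1$ on $\Omega$ and $w\le\ell^2$ outside it.

**Lemma 9.** *(i) $\nu(B(z,s))\le\Pi\max(w(z),1)$ for all $z$.*

*(ii) $\nu(B(z,s))\ge\max(w(z)/\Pi,1)$ for all $z\in\Omega$.*

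*(iii) For fixed $\alpha,R>0$, the centers of any $\alpha n$ data points in $B(0,R)$ form a set $Z$ with $\nu(Z)\ge w(0)/\Pi$.*

*Proof.* (i) The centers in $B(z,s)$ represent at most $N(B(z,2s))$ points. By (S2), this is at most $\Pi\max(nf(z),1)$. In the unweighted case, combine this bound with Lemma 5(c).

(ii) The dyadic unit cube containing $z$ is full, and its points have their centers in $B(z,s)$. This settles the weighted case, and the unweighted case when $w(z)\le L$. Otherwise, subdivide the cube using the smallest dyadic side $t$ with $t^{-d}\le w(z)/L$. Each subcube has $nP(I)\ge cL$ and $nP(I)t^2\ge c\tau$. So it is full and lies within $Ct$ of $Y$. Counting as in Lemma 7 gives at least $cw(z)/L$ centers.

(iii) The weighted case is immediate. In the unweighted case, take the side $t$ from (ii) at $z=0$. Every dyadic cube of that side meeting $B(0,R)$ is full, holds $O(nt^d)$ points, and lies within $O(t)$ of $Y$. One center thus represents $O(nt^d)$ of the points in $B(0,R)$. Hence $|Z|$ is at least a constant times $t^{-d}$. □

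By part (i), $D_\nu\le\Pi\max(w,1)$ everywhere. Since $Y\subset B(0,L)$, it follows that $m_\nu(\Omega^c)\le\Pi$.

For a remote point $x$, let $q(x)=D_\nu(x)-1$ be its total affinity to the other centers. We will see that a nontrivial output forces two remote points to have almost the same value of $q$. The next lemma, proved in the Appendix, rules this out.

Let $\nu^{(i)}$ be the measure formed from the optimal $(k-1)$-point codebook of the sample without $x_i$, and let $\Phi_i=D_{\nu^{(i)}}$. Optimal partitions are almost surely unique, since the costs of distinct partitions are distinct quadratic forms in the data.

**Lemma 10.** *Fix $c'>0$. With probability tending to one, there is no pair $i\ne j$ such that $x_i,x_j\notin\Omega$, $\operatorname{dist}(x_i,\operatorname{supp}\nu^{(i)})\ge\sigma\sqrt{2d}$, $\Phi_i(x_j)>1$ and*
$$\left|\frac{\Phi_i(x_i)}{\Phi_i(x_j)-1}-1\right|\le e^{-c'\ell^2}.$$

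*Proof of Theorem 2.* Write $\lambda=\lambda(\nu)$, $\mathcal E=\mathcal E_\nu$ and $m=m_\nu$.

**Step 1: the eigenvalue collapses.** Test with the centered indicator of a remote point $x$. Since $m(\mathbb R^d)\ge k$,
$$\lambda\le\frac{q(x)}{1-2/k}\quad\text{whenever }q(x)\le1.\tag{9}$$
All other centers are at least $(1-\zeta/2)h_1$ from $x_*$. Also $\nu(B(z,1))\le\Pi e^{b|z-x_*|}$, by Lemma 9(i). Summing over unit balls gives
$$q(x_*)\le\Pi\exp\big(-(1-\zeta/2)^2h_1^2/2\sigma^2\big).$$
Put $\Delta=h_0+4s=(1-3\zeta/4)h_1$ and $\kappa=e^{-\Delta^2/2\sigma^2}$. Then
$$\lambda/\kappa\le e^{-c\ell^2}.\tag{10}$$
In particular, $\lambda\to0$.

**Step 2: both extremes of the eigenfunction are remote.** Fix $\alpha>0$, and suppose that both output clusters contain at least $2\alpha n$ points. By (S1), we can fix $R\ge R_1$ so that at most $\alpha n$ points lie outside $B(0,R)$.

Let $\psi$ be the positive or the negative part of $\varphi_n$. It is nonzero, because $\varphi_n$ has mean zero. Multiplying (1) by $\psi$ and summing gives
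$$\mathcal E(\psi)\le\lambda\int\psi^2\,dm.\tag{11}$$
By Lemma 9(iii), $\psi$ vanishes on a set $Z\subset B(0,R+s)$ with $\nu(Z)\ge w(0)/\Pi$. Define $F$ as in Lemma 6. For $|z|\le R$, inequality (3) applied to $B(z,s)$ and $Z$ gives $F(z)^2\le\Pi\mathcal E(\psi)/\kappa$. Lemma 6 applies with $A=\Pi$, and $2s+1\le\Delta$. Hence
$$\int_\Omega F^2\le\Pi\,\mathcal E(\psi)/\kappa.\tag{12}$$

Let $G$ be the set of centers other than the remote points. Each $y\in G$ has $h(y)\le h_0+s/2$. By (G2), there is a unit ball $U_y\subset\Omega$ whose points are all within $h(y)+b/a+1$ of $y$. For $z\in U_y$, apply (3) to $\{y\}$ and $B(z,s)$. Both sets have mass at least one, and distances between them are at most $\Delta$. Since $w(z)\ge1$, we obtain $\psi(y)^2\le2F(z)^2+4\mathcal E(\psi)/\kappa$. Averaging over $U_y$ and using (12) gives
$$\max_G\psi^2\le\Pi\,\mathcal E(\psi)/\kappa.\tag{13}$$

If $y\in Y\cap\Omega$, then $y\in B(z,s)$ and $D_\nu(y)\le\Pi w(z)$ for every $z\in U_y$. Therefore $\int_\Omega\psi^2dm\le\Pi\int_\Omega F^2$. Together with (12) and $m(\Omega^c)\le\Pi$, this gives
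$$\int\psi^2\,dm\le\Pi\,\mathcal E(\psi)/\kappa+\Pi\max_Y\psi^2.$$
By (10) and (11), the first term on the right can be absorbed into the left. Substituting the result into (11) and then (13), we get
$$\max_G\psi\le\eta\max_Y\psi,\qquad\eta=e^{-c\ell^2}.\tag{14}$$
We take $c$ small enough that also $\lambda\le\eta$. By (14), the maximum and the minimum of $\varphi_n$ are attained at two distinct remote points $x_i$ and $x_j$.

**Step 3: the two points are almost tied.** Let $x$ be either of them. By (S1) and (G1), $h(x)\le C\ell$. Lemma 9(ii) then gives $q(x)\ge e^{-C\ell^2}$. By Lemma 8(i), the other remote points contribute at most $\Pi e^{-\ell^4/2\sigma^2}\le\eta q(x)$ to $q(x)$.

Divide equation (1) at $x$ by $\varphi_n(x)$. All terms on the left are nonnegative, so (14) gives
$$(1-\eta)^2q(x)\le\lambda(1+q(x)).$$
Combining this with (9), we get $q(x)=\lambda(1+O(\eta))$. Hence $q(x_i)/q(x_j)=1+O(\eta)$.

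Since $x_i$ is alone in its cell, the other cells form an optimal partition of the other points. Thus $\nu=\nu^{(i)}+\delta_{x_i}$, and
$$\Phi_i(x_i)=q(x_i),\qquad\Phi_i(x_j)-1=q(x_j)-K(x_i,x_j)=q(x_j)(1+O(\eta)).$$
The pair $(i,j)$ is therefore of the kind excluded by Lemma 10. So for every $\alpha>0$, the probability that both clusters contain $2\alpha n$ points tends to zero. □

## 7 Conclusion

For data with exponential tails, the $k$-means step of KASP is a regularizer in a precise sense. It turns an inconsistent procedure into a consistent one, and it does so up to $k$ of order $(n/(\log\log n)^2)^{d/(d+2)}$ and no further.

The results have limits. They are asymptotic, with $d$ and $\sigma$ fixed, and we do not claim that this mechanism explains the particular gains reported in [15]. The threshold is determined up to a constant factor, and we have not optimized $g_0$. Theorem 1(a) covers codebooks found by local search, but Theorems 1(b) and 2 use global optimality. Whether the same threshold governs Lloyd's algorithm from a standard initialization remains open.

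## 8 Appendix

### 8.1 Proof of Lemma 4

(S1) follows from (G3), a union bound and the law of large numbers.

For (S2), Bernstein's inequality bounds the probability that $|N(I)-nP(I)|>nP(I)/2+v$ by $2e^{-v/5}$. At most $CL^dt^{-d}$ cubes have side $t$. A union bound over cubes and dyadic sides applies with $C_0=5(2d+1)$.

For (S3), we use [3, Theorem 1]. When all moments are finite, the expected squared Wasserstein distance is $O(n^{-1/2})$ for $d<4$, $O(n^{-1/2}\log n)$ for $d=4$, and $O(n^{-2/d})$ for $d>4$. For $d\ge2$ each bound is $O(n^{-2/(d+2)})=o(k_*^{-2/d})$. Now apply Markov's inequality.

For (S4), the sum is empty on (S1) if $|y|>L$. Round $u$ down to an integer, round $y$ to $\mathbb Z^d$, and increase $c_1$ by $\sqrt d$. This can only increase the sum, and it increases the claimed bound by at most a constant factor. It therefore suffices to treat $O((\log n)^{2d+1})$ pairs $(y,u)$. Fix one, and drop the subscript $u$.

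On (S1), every $\xi(x_i)$ is at most $\xi_{\max}=c_1+(d\ell+\log n-u)/a$. Put
$$X_i=\xi(x_i)^2\,\mathbb I\{|x_i-y|\le\xi(x_i)\le\xi_{\max}\},\qquad\beta=\frac a{2\xi_{\max}}.$$
Then $\beta X_i\le(ac_1+H(x_i))/2$. Using $e^v-1\le ve^v$, we get
$$\log\mathbb E\,e^{\beta\sum_iX_i}\le\beta J,\qquad J=Cn\int_{|x-y|\le\xi(x)}\xi^2e^{H/2}f\,dx.$$
Thus $\sum_iX_i\le J+(2d+3)\ell/\beta$, except with probability $(\log n)^{-2d-3}$. The second term is at most $C\ell(\ell+\log n-u)$.

It remains to bound $J$. Points with $H(x)=0$ lie within $c_1$ of $y$ and contribute at most $Cnf(y)$. Where $H(x)>0$, the integrand is at most $Ce^{-u-H(x)/3}$. On the region of integration,
$$H(x)\ge a(|x-y|-c_1),\qquad H(y)\le(1+b/a)H(x)+bc_1.$$
Hence $e^{-H(x)/3}\le Ce^{-a|x-y|/6}e^{-cH(y)}$, and these points contribute at most $Cne^{-u-cH(y)}$. □

### 8.2 Proof of Lemma 10

Let $\eta'=e^{-c'\ell^2}$. By (S1), it suffices to count pairs when all data lie in $B(0,L)$. Fix $i\ne j$ and condition on every point except $x_i$. This fixes $\Phi=\Phi_i$ and $q=\Phi(x_j)-1$, and we may assume that $q>0$. Let
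$$S=\{x\in B(0,L):\ \operatorname{dist}(x,\operatorname{supp}\nu^{(i)})\ge\sigma\sqrt{2d},\ \ |\Phi(x)-q|\le\eta'q\}.$$
For $x\in S$,
$$\sum_{p=1}^d\partial_p^2\Phi(x)=\int\Big(\frac{|x-y|^2}{\sigma^4}-\frac d{\sigma^2}\Big)K(x,y)\,d\nu^{(i)}(y)\ge\frac d{\sigma^2}\Phi(x).$$
So $\partial_p^2\Phi(x)\ge q/2\sigma^2$ for some $p$.

On $B(0,2L)$, the first and third derivatives of $\Phi$ are bounded by $CL\Phi$ and $CL^3\Phi$, respectively. Cover $B(0,L)$ by $\Pi$ grid cubes of side $cL^{-3}$. On a cube that meets $S$ we then have $\Phi\le4q$, and some $\partial_p^2\Phi$ is at least $q/4\sigma^2$ throughout the cube.

A function of one variable with second derivative at least $q/4\sigma^2$ can lie within $\eta'q$ of a constant only on a set of length $C\sqrt{\eta'}$. To see this, take the second divided difference at three well-separated points of the set. Applying this on lines in direction $p$ and summing over cubes gives $\operatorname{vol}(S)\le\Pi\sqrt{\eta'}$.

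By (8), the conditional probability that $x_i\in S\setminus\Omega$ is at most $\Pi\sqrt{\eta'}/n$. By (G3), $P(\Omega^c)\le\Pi/n$. Summing over $i\ne j$, the expected number of offending pairs is at most $\Pi\sqrt{\eta'}\to0$. □

### 8.3 Proof of Corollary 3

The second assertion follows from Theorem 2. For the first, let $\beta\in\{1,\theta\}$ and $d\mu=f^\beta dx$. Put $g_1=f_1^\beta$ and $g_2=f_2(\cdot-v)^\beta$. In this proof, implied constants depend on $f_1$, $f_2$ and $\sigma$ but not on $v$, and limits are taken as $|v|\to\infty$.

We have $f^\beta\asymp g_1+g_2$. Since the logarithms of these functions are Lipschitz, $m_\mu$ has density comparable to $g_1^2+g_2^2$. Let $U_1\ni0$ and $U_2\ni v$ be the half-spaces separated by the bisector of $0$ and $v$. Exponential decay gives
$$m_\mu(U_j)\asymp1,\qquad\int_{U_j^c}g_j^2\to0,\qquad\mathcal E_\mu(\mathbb I_{U_1})\to0.$$
Hence $\lambda(\mu)\to0$, and Theorem 1 applies for large $|v|$.

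Each component satisfies a Poincaré inequality: for every $\psi$ there is a constant $t_j$ with
$$\int(\psi-t_j)^2g_j^2\,dx\lesssim\mathcal E_{g_jdx}(\psi)\lesssim\mathcal E_\mu(\psi).\tag{15}$$
To prove it, undo the translation and apply Lemma 6 with $\nu=g_jdx$, $w=g_j$, $s=1$ and arbitrarily large balls $\Omega$. This bounds the integral outside a fixed ball by the energy plus the integral over that ball. On that ball the kernel and $g_j$ are bounded below, so it suffices to take $t_j$ to be the mean of $\psi$ there.

Apply (15) to any second eigenfunction $\varphi$ of $\mu$. The constants $t_j$ are bounded, and $\varphi-t_1\mathbb I_{U_1}-t_2\mathbb I_{U_2}\to0$ in $L^2(m_\mu)$. Therefore
$$\sum_jt_j\,m_\mu(U_j)\to0,\qquad\sum_jt_j^2\,m_\mu(U_j)\to1.$$
So $t_1$ and $t_2$ have opposite signs and stay away from zero. By (15), the set where $\operatorname{sign}\varphi\ne\operatorname{sign}t_j$ has vanishing measure under $g_j^2dx$. After undoing the translation, absolute continuity shows that it also has vanishing probability under component $j$, uniformly in $\varphi$.

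Fix $v$ so that these probabilities are below $\varepsilon/2$. Add to the event of Lemma 4 the weak convergence of the empirical measures of the two true classes. Along any subsequence from the proof of Theorem 1, the labels agree with the signs of one fixed $\varphi$ on all but $o(n)$ points. The accuracy along that subsequence eventually exceeds $1-\varepsilon$. □
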